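# Minimax and Polynomial-Time Rates for a Single Coefficient in Large-Scale Expectile Regression With Heterogeneity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Expectile regression is used on large datasets because it describes heterogeneous errors and needs no error density. We determine how accurately one coefficient can be estimated in this setting as the dimension grows. With $N$ observations, $p$ Gaussian covariates and errors of bounded conditional variance, the minimax rate at every level $\tau\ne1/2$ is $p^{1/4}/\sqrt N+p/N$, up to logarithmic factors. Least squares has rate $1/\sqrt N$ at $\tau=1/2$, while the usual expectile estimator can have error of order $\sqrt{p/N}$. We attain the minimax rate with a gradient-enhanced loss in which the global gradient is rescaled outside a learned subspace of dimension $O(\sqrt p)$. Under a standard lattice assumption, no polynomial-time method improves on $\sqrt{p/N}$ by a power of $N$. In sparse models with at most $\sqrt p$ active variables, one coefficient is unconditionally as hard to estimate as the whole vector, again up to logarithmic factors.

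**INDEX TERMS** Expectile regression, heterogeneity, minimax rate, gradient-enhanced loss, statistical-computational gap.

## I. INTRODUCTION

In large regression problems, covariates often change the spread and shape of the response as well as its mean. The expectile regression of Newey and Powell [19] describes such effects with an asymmetric squared loss. Unlike quantile regression, it does not rely on an error density. A sample expectile is $\sqrt N$-consistent even at an atom of the distribution [14], and freedom from density estimation continues to motivate expectile-based inference [18]. Gu and Zou [12] established error bounds for the whole coefficient vector in sparse models.

For data held on several machines, a common method corrects a local loss by the global gradient [21], [15], [23]. Fan *et al.* [10] call the result the gradient-enhanced loss (GEL). Pan and Liu [20] applied it to penalized expectile regression and stated oracle properties under a second-moment condition on the errors. Their motivation is heterogeneous high-dimensional data, but their theory keeps the dimension fixed and takes the errors to be identically distributed. They leave confidence regions and tests as an open direction. Later proposals include online debiasing [4] and empirical likelihood after distributed model selection [24].

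These works raise the question of how accurate any inference on one coefficient can be. For the mean, least squares estimates each coefficient at rate $N^{-1/2}$ even when $p$ is a small multiple of $N$, and Cai and Guo [3] found the rates under sparsity. For general estimating equations, Lin *et al.* [17] show that the jackknife gives $\sqrt N$-inference up to roughly $p=N^{2/3}$, but they require three derivatives of the score. The expectile score is only Lipschitz. For general Lipschitz functionals of a Gaussian mean, the theory of Koltchinskii and Zhilova [16] gives only the rate $\sqrt{p/N}$. We know of no minimax result for a single expectile coefficient in growing dimension.

We answer the question for Gaussian designs and arbitrary heterogeneity. The rates for one coefficient are as follows, where $q$ is the number of nonzero coefficients.

| Setting | Rate | Precision |
|---|---|---|
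| $\tau=1/2$ (classical) | $1/\sqrt N$ | constants |
| $\tau\ne1/2$, all estimators | $p^{1/4}/\sqrt N+p/N$ | logarithms |
| $\tau\ne1/2$, polynomial time | $\sqrt{p/N}$ | $N^{o(1)}$, under lattice hardness |
| $\tau\ne1/2$, $q\le\sqrt p$ | $\sqrt{q\log p/N}$ | logarithms |

The main step is the upper bound in the second row. Sampling noise lengthens the global gradient, and the kink of the score turns this extra length into bias. We prove that, whatever the heterogeneity, there is a subspace of dimension $O(\sqrt p)$ outside which essentially only the length of the gradient affects the target. It then suffices to restore that length.

Several ingredients have precedents. The greedy construction of the subspace is in the spirit of weak regularity [11] and of dimension reduction in Gaussian agnostic learning [8]. The factor $p^{1/4}$, and the prior in our first lower bound, are familiar from estimation of the norm of a Gaussian mean [5]. The computational bound rests on the continuous learning with errors (CLWE) problem of Bruna *et al.* [2]. Related reductions appear in [9], and the splitting of a Gaussian to absorb side information is used in [1]. For the whole regression vector under special noise models, statistical query lower bounds are given in [7] and [6].

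Section II defines the estimator, and Section III states the theorems. Section IV gives the algorithm that selects the subspace. Section V examines the usual estimator in an example, and Section VI discusses limitations. The proofs are in the Appendix.

## II. DISTRIBUTED ESTIMATION OF ONE COEFFICIENT

We observe $N$ independent copies of $(x,y)$, where

$$y=x^{\mathrm T}\beta^*+\epsilon,\qquad x=(1,z_1,\dots,z_p)^{\mathrm T}. \tag{2.1}$$

Coordinates are numbered $0,\dots,p$, with unit vectors $e_0,\dots,e_p$. The target is $a^{\mathrm T}\beta^*$ for a given vector $a$. Fix $\tau\in(0,1)$ and put

$$\rho_\tau(t)=|\tau-I(t\le0)|\,t^2,\qquad \psi(t)=\tfrac12\rho_\tau'(t)=\tfrac12(t+\nu|t|),\qquad \nu=2\tau-1 .$$

The slopes of $\psi$ lie between $\kappa=\min(\tau,1-\tau)$ and $1$.

We use four disjoint blocks of observations. The blocks $\mathcal D_0,\mathcal D_1,\mathcal D_2$ have size $\lfloor N/4\rfloor$ and may be spread over any number of machines. The block $\mathcal H$ has size $n\le N/4$ and lies on one host machine.

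The host also holds $n$ observations of $\mathcal D_0$, whose sample mean and covariance it uses to standardize $z$. This is a change of coordinates $(x,\beta,a)\mapsto(Bx,B^{-\mathrm T}\beta,Ba)$ that preserves $x^{\mathrm T}\beta$ and $a^{\mathrm T}\beta$. The estimator is defined in the new coordinates.

Let $\overline\beta$ minimize the expectile loss on $\mathcal D_0$. Put $\overline\epsilon_i=y_i-x_i^{\mathrm T}\overline\beta$ and

$$\widehat g_l=\frac1{|\mathcal D_l|}\sum_{i\in\mathcal D_l}x_i\psi(\overline\epsilon_i),\qquad l=1,2 .$$

Let $U$ be a subspace containing $e_0$ and $a$, with orthogonal projection $P_U$, and let $P_U^\perp=I-P_U$. Define

$$\widehat g=P_U\widehat g_1+\sqrt{\big(\widehat g_1^{\mathrm T}P_U^\perp\widehat g_2\big)_+}\;\frac{P_U^\perp\widehat g_1}{\|P_U^\perp\widehat g_1\|}. \tag{2.2}$$

If the denominator vanishes, any unit vector of $U^\perp$ serves as the direction. If $U^\perp=\{0\}$, the second term is omitted.

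With $Q_{\mathcal H}(\beta)=n^{-1}\sum_{i\in\mathcal H}\rho_\tau(y_i-x_i^{\mathrm T}\beta)$ and a radius $R$, our estimator is $a^{\mathrm T}\widehat\beta$, where

$$\widehat\beta\in\arg\min_{\|\beta-\overline\beta\|\le R}\Big\{Q_{\mathcal H}(\beta)+\big\langle-2\widehat g-\nabla Q_{\mathcal H}(\overline\beta),\beta\big\rangle\Big\}. \tag{2.3}$$

This is the GEL with $-2\widehat g$ in place of the global gradient. The host selects $U$ by Algorithm 1 of Section IV, without using $\mathcal D_1$ or $\mathcal D_2$.

## III. MINIMAX PROPERTIES

We write $\|\cdot\|$ for Euclidean and operator norms, $\Sigma=\mathrm E[xx^{\mathrm T}]$, and $\|v\|_M^2=v^{\mathrm T}Mv$. Positive constants $c,C$ may change between lines. They depend only on $\tau$, on $\sigma$ below, and on the error probability $\alpha$ when one is specified. We use two conditions on the model.

**(C1)** Almost surely, $\mathrm E[\psi(\epsilon)\mid x]=0$ and $\mathrm E[\epsilon^2\mid x]\le\sigma^2$, where $\sigma>0$ is a known constant. The conditional law of $\epsilon$ is otherwise arbitrary.

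**(C2)** The vector $z$ is Gaussian, with unknown mean and unknown nonsingular covariance.

Let $\mathcal P_p$ be the set of laws satisfying (C1) with $z\sim\mathcal N(0,I_p)$. Let $\mathcal P_{p,q}$ be its subset in which $|\epsilon|\le\sigma$ and $\beta^*$ has at most $q$ nonzero entries. The minimax error over a class $\mathcal P$ is

$$\mathcal E(a,\mathcal P)=\inf\Big\{t:\ \sup_{P\in\mathcal P}P\big(|\widehat t-a^{\mathrm T}\beta^*|>t\big)\le\tfrac14\ \text{ for some estimator }\widehat t\Big\}.$$

The estimators in this definition see all $N$ observations. Our lower bounds therefore also apply to every distributed method.

### A. THE MINIMAX RATE

**Theorem 1 (Upper Bound):** Assume (C1) and (C2), and fix $\alpha\in(0,1)$. There are constants $c,C_0,C$ such that, if $1\le p\le cn$ and $R=C_0\sqrt{p/N}$, then with probability at least $1-\alpha$,

$$|a^{\mathrm T}(\widehat\beta-\beta^*)|\le C\|a\|_{\Sigma^{-1}}\Big(\frac{p^{1/4}}{\sqrt N}+\frac{p}{\sqrt{nN}}\Big).$$

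**Theorem 2 (Minimax Rate):** Let $\tau\ne1/2$. For all sufficiently large $N$, all $2\le p\le cN$ and every unit vector $a$,

$$c\Big\{\Big(|a_0|+\frac1{\sqrt{\log N}}\Big)\frac{p^{1/4}}{\sqrt N}+\frac{p}{N(\log N)^{5/2}}\Big\}\le\mathcal E(a,\mathcal P_p)\le C\Big\{\frac{p^{1/4}}{\sqrt N}+\frac pN\Big\}.$$

*Remark 1:* For the intercept and $p\le N^{2/3}$, the rate is $p^{1/4}/\sqrt N$ up to constants. Uniform $\sqrt N$-consistency therefore fails however slowly $p$ diverges. For a slope it fails once $p/(\log N)^2\to\infty$. The loss for slopes needs both asymmetry and heterogeneity, since least squares estimates a slope at rate $N^{-1/2}$ if $\tau=1/2$ or if $\epsilon$ is independent of $x$.

*Remark 2:* Theorem 1 yields uniformly valid confidence intervals, and Theorem 2 shows that their maximal length is optimal up to logarithms when $n\asymp N$. The same holds whenever $n\ge p^{3/2}$. Once $\overline\beta$ is available, the method needs one broadcast and one round of gradients.

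### B. SPARSE MODELS

**Theorem 3 (Sparse Rate):** Let $\tau\ne1/2$, $3\le q\le\sqrt p$ and $q\log p\le N/\log N$. Put $\ell_0=1$ and $\ell_j=(\log N)^{-1/2}$ for $j\ge1$. For all sufficiently large $N$ and every $j$,

$$c\,\ell_j\sqrt{\frac{q\log(1+p/q^2)}N}\le\mathcal E(e_j,\mathcal P_{p,q})\le C\sqrt{\frac{q\log p}N}.$$

*Remark 3:* The right side is the Euclidean error bound for the entire vector. No debiasing method improves on it by more than logarithmic factors, even with bounded errors and a known design distribution.

### C. POLYNOMIAL-TIME ESTIMATORS

The next theorem is conditional on the hardness of CLWE.

**(C3)** Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$, and let $Z_i\sim\mathcal N(0,I_d)$ and $E_i\sim\mathcal N(0,1)$, all independent. No randomized polynomial-time algorithm distinguishes, with advantage $1/4$ for all large $d$, polynomially many pairs $(Z_i,\vartheta_i)$ with

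$$\vartheta_i=\sqrt{8\pi d}\,Z_i^{\mathrm T}\xi+E_i \pmod{2\pi}$$

from pairs in which $\vartheta_i$ is uniform and independent of $Z_i$.

In the normalization of [2], this is CLWE with frequency $2\sqrt d$ and noise parameter $(2\pi)^{-1/2}$. Bruna *et al.* prove that an efficient distinguisher would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. As is customary in such reductions, we describe algorithms with real arithmetic and exact sampling.

**Theorem 4 (Computational Barrier):** Assume (C3). Fix $\tau\ne1/2$, $\varsigma\in(0,1)$, $\eta>0$ and an index $j\ge0$, and let $p=\lfloor N^\varsigma\rfloor$. No randomized polynomial-time estimator $\widehat t$ satisfies, for all large $N$,

$$\sup_{P\in\mathcal P_p}P\Big(|\widehat t-\beta_j^*|>N^{-\eta}\sqrt{p/N}\Big)\le\frac14 .$$

*Remark 4:* The convex estimator $\overline\beta$ has error $O_{\mathrm P}(\sqrt{p/N})$ by Lemma 3, so the exponent is sharp. At $p=\sqrt N$, for example, the minimax exponent is $3/8$ and the polynomial-time exponent is $1/4$.

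*Remark 5:* The lower bounds also limit variable selection. Their proofs compare $\beta_1^*=0$ with a nonzero value, and remain valid after adding fixed constants to all other coefficients. With $q$ active variables, uniformly consistent selection therefore needs a minimal signal of order at least $q^{1/4}/\sqrt N+q/N$, up to logarithms. Under (C3), with $q$ a power of $N$, polynomial-time selection needs $N^{-o(1)}\sqrt{q/N}$.

## IV. SUBSPACE SELECTION ALGORITHM

The host draws independent vectors $\zeta_i\sim\mathcal N(0,I_{p+1})$, $i\in\mathcal H$, once. For a subspace $U$ it forms

$$x_{i,U}=P_Ux_i+P_U^\perp\zeta_i,\qquad \widehat A_U(b)=\frac1n\sum_{i\in\mathcal H}x_{i,U}\big\{\psi(\overline\epsilon_i)-\psi(\overline\epsilon_i-b^{\mathrm T}x_{i,U})\big\}.$$

We write $\widehat A$ when $U=\mathbb R^{p+1}$. The gradient of the objective in (2.3) at $\overline\beta+b$ is $2\{\widehat A(b)-\widehat g\}$. The algorithm looks for a small $U$ such that replacing the covariates outside $U$ by noise hardly changes $\widehat A$.

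**Algorithm 1** Gradient-Enhanced Estimation With a Rescaled Gradient

1. Set $U_0=\mathrm{span}\{e_0,a\}$ and $J=\lceil\sqrt p\rceil$.
2. For $j=1,\dots,J$, find a maximizer $(b_j,v_j)$ in
$$\Delta_j=\max_{\|b\|\le R,\ \|v\|\le1}\big\langle v,\widehat A(b)-\widehat A_{U_{j-1}}(b)\big\rangle,$$
and set $U_j=U_{j-1}+\mathrm{span}\{b_j,v_j\}$.
3. Choose $j^*$ minimizing $\Delta_j$, and set $U=U_{j^*-1}$.
4. Collect $\widehat g_1$ and $\widehat g_2$, compute (2.2) and (2.3), and return $a^{\mathrm T}\widehat\beta$.

Ties are resolved measurably. Step 2 is nonconvex. Under (C3), Theorem 4 shows that no polynomial-time substitute can keep the guarantee of Theorem 1.

## V. AN EXAMPLE

The correction is needed even for a fixed and bounded error law.

**Proposition 1:** Let $\tau>1/2$ and $z\sim\mathcal N(0,I_p)$. Let $y$ be independent of $z$ and equal $-1,0,1$ with probabilities $\tau/2,\ 1/2,\ (1-\tau)/2$, so that $\beta^*=0$. If $p\to\infty$ and $p/N\to0$, the intercept of the full-sample expectile estimator exceeds $c\sqrt{p/N}$ with probability tending to one.

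A distributed method that reproduces the pooled estimator inherits this bias. By Theorem 1, Algorithm 1 improves on it by a factor of order $p^{1/4}$ when $n\ge p^{3/2}$.

## VI. CONCLUSION AND DISCUSSION

Under arbitrary heterogeneity, one expectile coefficient has minimax rate $p^{1/4}/\sqrt N+p/N$ up to logarithms. A modified GEL attains this rate. Under lattice hardness, efficient methods cannot improve polynomially on the rate for the whole vector.

Our least favorable laws put a fixed fraction of their mass in a shrinking neighborhood of the expectile surface. The theorems therefore do not conflict with $\sqrt N$-inference under a bounded conditional density. They show that some assumption beyond moments is necessary in high dimensions. The laws behind the $p^{1/4}$ term and Theorem 3 have bounded errors, whereas those behind the $p/N$ term and Theorem 4 have only bounded variance.

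Three questions remain open. The upper bound uses rotational invariance, and we do not know the rate for general sub-Gaussian designs. The logarithmic factors are not all determined. Finally, the sparse regime $\sqrt p\ll q\ll p$ is not settled when $p>N^{2/3}$.

## APPENDIX
## PROOF OF THEOREMS

Lemmas 1–3 serve the upper bound, and Lemmas 4 and 5 the lower bounds.

Let $x^*=(1,z^{*\mathrm T})^{\mathrm T}$ with $z^*\sim\mathcal N(0,I_p)$. Let $\overline\epsilon$ be any real random variable, with arbitrary dependence on $x^*$, and let $\zeta\sim\mathcal N(0,I_{p+1})$ be independent of both. For a subspace $U\ni e_0$, put

$$x_U^*=P_Ux^*+P_U^\perp\zeta,\qquad A_U(b)=\mathrm E\big[x_U^*\{\psi(\overline\epsilon)-\psi(\overline\epsilon-b^{\mathrm T}x_U^*)\}\big].$$

Write $A$ for $A_{\mathbb R^{p+1}}$. Since $\mathrm E[x_U^*x_U^{*\mathrm T}]=I$,

$$\langle A_U(b)-A_U(b'),b-b'\rangle\ge\kappa\|b-b'\|^2. \tag{A.1}$$

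If an orthogonal matrix $O$ fixes $U$ pointwise, then $(Ox_U^*,\overline\epsilon)$ and $(x_U^*,\overline\epsilon)$ have the same law. Hence

$$A_U(Ob)=OA_U(b). \tag{A.2}$$

**Lemma 1:** Let $e_0\in U_0\subset\dots\subset U_J$ be fixed subspaces. Let $b_j,v_j\in U_j$ satisfy $\|b_j\|\le R$ and $\|v_j\|\le1$. Then

$$\sum_{j=1}^J\big\langle v_j,A(b_j)-A_{U_{j-1}}(b_j)\big\rangle\le CR\sqrt J .$$

*Proof of Lemma 1:* For real $t$, define

$$f_j(x,t)=v_j^{\mathrm T}x\,\{\psi(t)-\psi(t-b_j^{\mathrm T}x)\},\qquad M(t)=\sum_{j=1}^J\big\{f_j(x^*,t)-\mathrm E_\zeta f_j(x^*_{U_{j-1}},t)\big\}.$$

The sum in the lemma equals $\mathrm EM(\overline\epsilon)$, so it is at most $\mathrm E\sup_t|M(t)|$.

Let $\mathcal F_j$ be generated by $P_{U_j}x^*$. For fixed $t$, the variable $f_j(x^*,t)$ is $\mathcal F_j$-measurable. Orthogonal Gaussian projections are independent, so

$$\mathrm E_\zeta f_j(x^*_{U_{j-1}},t)=\mathrm E[f_j(x^*,t)\mid\mathcal F_{j-1}].$$

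Thus $M(t)$ is a sum of martingale differences. The same is true of $\dot M(t)$, obtained by replacing $f_j$ with its right derivative $\dot f_j$ in $t$.

We have $|f_j(x,0)|\le|v_j^{\mathrm T}x||b_j^{\mathrm T}x|$. Because $\psi'$ changes only at zero, we also have $|\dot f_j(x,t)|\le|v_j^{\mathrm T}x|\,I(|b_j^{\mathrm T}x|\ge|t|)$. Orthogonality of martingale differences and Gaussian moment bounds give

$$\mathrm EM(0)^2\le CJR^2,\qquad \mathrm E\dot M(t)^2\le CJ\min(1,R^4/t^4).$$

By Fubini's theorem, $M(t)=M(0)+\int_0^t\dot M$. Therefore

$$\mathrm E\sup_t|M(t)|\le CR\sqrt J+C\sqrt J\int_{\mathbb R}\min(1,R^2/t^2)\,dt\le CR\sqrt J .\qquad\blacksquare$$

**Lemma 2:** Let $(W_i,\overline\epsilon_i)$, $i\le n$, be independent copies of $(W,\overline\epsilon)$, with empirical measure $\mathbb P_n$. Suppose that $W$ has dimension at most $2p+2$, that $p\le n$, and that every $v^{\mathrm T}W$ has sub-Gaussian norm at most $C\|v\|$. For $f_{v,b}=v^{\mathrm T}W\{\psi(\overline\epsilon)-\psi(\overline\epsilon-b^{\mathrm T}W)\}$,

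$$\mathrm E\sup_{\|v\|\le1,\ \|b\|\le R}|\mathbb P_nf_{v,b}-\mathrm Ef_{v,b}|\le CR\sqrt{p/n}.$$

*Proof of Lemma 2:* Since $\psi$ is 1-Lipschitz,

$$|f_{v,b}-f_{v',b'}|\le|(v-v')^{\mathrm T}W||b^{\mathrm T}W|+|v'^{\mathrm T}W||(b-b')^{\mathrm T}W|.$$

The increment thus has sub-exponential norm at most $C(R\|v-v'\|+\|b-b'\|)$. For $l\ge0$, take a $2^{-l}$-net of the pairs $(v,b/R)$ with at most $e^{Cp(l+1)}$ points, and chain from $f_{0,0}=0$. By Bernstein's inequality [22] and a union bound, the expected largest increment at level $l$ is at most

$$CR\,2^{-l}\big\{\sqrt{p(l+1)/n}+p(l+1)/n\big\}.$$

The process is continuous in $(v,b)$, so summing over $l$ proves the claim. $\blacksquare$

**Lemma 3:** Under the conditions of Theorem 1, there is an event determined by $\mathcal D_0$, of probability at least $1-\alpha/2$, on which the following hold in the standardized coordinates, conditionally on $\mathcal D_0$.

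(a) A new covariate vector can be written as $x=Tx^*$, where $\|T-I\|\le C\sqrt{p/n}\le1/2$.

(b) The vector $b^*=\beta^*-\overline\beta$ satisfies $\|b^*\|\le R\le1$.

(c) Put $g=\mathrm E[x\psi(y-x^{\mathrm T}\overline\beta)]$. For every fixed $U$, there is a random orthogonal matrix $O$ fixing $U$ pointwise such that
$$\mathrm E\|\widehat g-Og\|^2\le C(\dim U+\sqrt p)/N.$$

*Proof of Lemma 3:* For a standard Gaussian sample of size $n\ge p$, the errors of the sample mean and covariance have expected norm at most $C\sqrt{p/n}$ [22]. By Markov's inequality, with probability at least $1-\alpha/6$ the standardized $z$ has law $\mathcal N(\mu_1,S_1)$ with $\|\mu_1\|+\|S_1-I\|\le C\sqrt{p/n}$. Writing $z=\mu_1+S_1^{1/2}z^*$ gives (a).

Let $\widehat\Sigma$ and $\widehat\Psi$ be the averages of $xx^{\mathrm T}$ and $x\psi(\epsilon)$ over $\mathcal D_0$. The first-order condition for $\overline\beta$ and the lower bound on the slope of $\psi$ give

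$$\kappa\|b^*\|^2_{\widehat\Sigma}\le\|\widehat\Psi\|_{\Sigma^{-1}}\|b^*\|_\Sigma .$$

These quantities do not depend on the coordinates. By (C1), $\mathrm E\|\widehat\Psi\|^2_{\Sigma^{-1}}\le Cp/N$. Outside an event of probability $\alpha/3$, we therefore have $\widehat\Sigma\succeq\Sigma/2$ and $\|b^*\|_\Sigma\le C\sqrt{p/N}$. By (a), $\|b^*\|\le2\|b^*\|_\Sigma$. Choosing $C_0$ large and then $c$ small gives (b).

For (c), the residual is $\epsilon+x^{\mathrm T}b^*$. By (C1), (a) and (b), the independent centered vectors $\widehat g_l-g$ have covariance at most $CI/N$. Put $r=\|P_U^\perp g\|$, and let $\widehat r$ be the square root in (2.2). Expanding the inner product gives

$$\widehat g_1^{\mathrm T}P_U^\perp\widehat g_2=r^2+rX+Y,\qquad \mathrm EX^2\le C/N,\qquad \mathrm EY^2\le Cp/N^2,$$

where $Y=(\widehat g_1-g)^{\mathrm T}P_U^\perp(\widehat g_2-g)$. Thus $|\widehat r-r|(\widehat r+r)\le r|X|+|Y|$. Since $\widehat r+r\ge\max(r,|\widehat r-r|)$, it follows that $|\widehat r-r|\le|X|+|Y|^{1/2}$. Hence $\mathrm E(\widehat r-r)^2\le C\sqrt p/N$.

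Choose $O$ to fix $U$ and to turn $P_U^\perp g$ into the direction used in (2.2). Then $\|\widehat g-Og\|^2=\|P_U(\widehat g_1-g)\|^2+(\widehat r-r)^2$, which proves (c). $\blacksquare$

**Conventions for the lower bounds.** Replacing $(y,\tau)$ by $(-y,1-\tau)$ if necessary, we assume $\nu>0$. Rescaling $y$ changes only constants, so we may take $\sigma$ to be a sufficiently large constant. A sign change of $a$ and an orthogonal transformation of $z$ reduce a unit vector $a$ to $(a_0,a_1,0,\dots,0)^{\mathrm T}$ with $a_0,a_1\ge0$. For a coordinate vector a permutation suffices, and sparsity is preserved. Put

$$D=p-1,\qquad \widetilde z=(z_2,\dots,z_p)^{\mathrm T},\qquad L=4\sqrt{\log N}.$$

Let $[t]_B$ denote $t$ truncated to $[-B,B]$.

We use Le Cam's argument in the following form. Suppose that two priors on $\mathcal P$ give the target the values $0$ and $t$, and that the resulting sample laws are within total variation distance $1/3$. Then $\mathcal E(a,\mathcal P)\ge t/2$, because a better estimator would distinguish them with advantage at least $1/2$.

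**Lemma 4:** Let $1\le k\le D$ and $k\log(1+D/k^2)\le N/\log N$. For a small constant $c_1$, put

$$h^2=c_1k\log(1+D/k^2)/N,\qquad \delta=\nu h/8 .$$

For large $N$, there are a law in $\mathcal P_{p,k+2}$ with $\beta^*=0$ and a prior on $\mathcal P_{p,k+2}$ with $(\beta_0^*,\beta_1^*)=(\delta,\delta/L)$ whose sample laws are within total variation distance $1/3$.

*Proof of Lemma 4:* Let $y$ take the values $0,1,-1$ with probabilities proportional to $\varrho$, $1-\tau+\phi$ and $\tau-\phi$. For $|u|<1$, the equation $\mathrm E\psi(y-u)=0$ is equivalent to

$$\phi=\frac{2\tau(1-\tau)u-\varrho\,\psi(-u)}{1-\nu u}. \tag{A.3}$$

Let $\theta\in\mathbb R^D$ have entries $h/\sqrt k$ on a uniformly random set of size $k$, and zeros elsewhere. With $c_0=(1-\tau)/10$, set

$$u=s+[\widetilde z^{\mathrm T}\theta]_{c_0},\qquad s=\delta(1+[z_1/L]_1)\in[0,2\delta],$$

$$\varrho(z_1)=2\tau(1-\tau)\,\frac{\mathrm E[u/(1-\nu u)\mid z_1]}{\mathrm E[\psi(-u)/(1-\nu u)\mid z_1]} .$$

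The function $\varrho$ is the same for every $\theta$, because $\widetilde z^{\mathrm T}\theta\sim\mathcal N(0,h^2)$.

We first check that these choices define probabilities. For small $h$, symmetry gives $\mathrm E[|u|\mid z_1]\ge h/2$. The denominator of $\varrho$ is therefore at least $\nu h/4-\delta-Ch^2\ge\nu h/10$. The expectation in the numerator lies between $s$ and $s+Ch^2\le\nu h/3$. Hence $0\le\varrho\le2$. Since $|u|\le2c_0$, formula (A.3) defines a function $\phi_\theta(x)$ with $|\phi_\theta|\le5|u|\le1-\tau$, as required. By the choice of $\varrho$,

$$\mathrm E[\phi_\theta\mid z_1]=0,\qquad \mathrm E[\phi_\theta^2\mid z_1]\le Ch^2. \tag{A.4}$$

Call the resulting law $P_\theta$. Let $P_0$ have the same $\varrho$ and $\phi=0$, so that its conditional expectile is zero. The one-observation likelihood ratios satisfy

$$\mathrm E_0\Big[\frac{dP_\theta}{dP_0}\frac{dP_{\theta'}}{dP_0}\Big]=1+\mathrm E\frac{\phi_\theta\phi_{\theta'}}{(1+\varrho)\tau(1-\tau)}\le1+C_1\theta^{\mathrm T}\theta' .$$

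For the inequality, condition on $z_1$ and expand in Hermite polynomials. By (A.4) the constant term vanishes and the squared coefficients sum to at most $Ch^2$. The two Gaussian arguments have correlation $\theta^{\mathrm T}\theta'/h^2\in[0,1]$.

The overlap of two independent supports is hypergeometric, and its moment generating function is at most that of a $\mathrm{Binomial}(k,k/D)$ variable [13]. The chi-squared divergence of $\mathrm E_\theta P_\theta^N$ from $P_0^N$ thus satisfies

$$1+\chi^2\le\mathrm Ee^{C_1N\theta^{\mathrm T}\theta'}\le\exp\Big[\frac{k^2}D\big\{(1+D/k^2)^{C_1c_1}-1\big\}\Big]\le e^{C_1c_1},$$

provided $C_1c_1\le1$. For small $c_1$, the total variation distance is at most $1/4$.

Finally, take $\beta^*=(\delta,\delta/L,\theta^{\mathrm T})^{\mathrm T}$. Then $u=x^{\mathrm T}\beta^*$ unless a truncation is active. For those exceptional $x$, redefine $y=x^{\mathrm T}\beta^*$. The modified law belongs to $\mathcal P_{p,k+2}$, with $|\epsilon|\le2$. Since $h^2\le c_1/\log N$, the sample law changes by at most $2Ne^{-L^2/2}+2Ne^{-c_0^2/(2h^2)}=o(1)$ for small $c_1$. $\blacksquare$

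**A second family of laws.** Suppose that $p\to\infty$ and $p\le N/2$. We now set

$$\lambda=p/N,\qquad w=\sqrt\lambda,\qquad h=w/L,\qquad \theta\sim\mathcal N(0,h^2I_D/D),\qquad u=\widetilde z^{\mathrm T}\theta .$$

Define two quadratic polynomials by

$$m(v)=-\frac v2+\frac{(1-\lambda)\nu(9w^2+v^2)}{12w},\qquad G(t)=-\frac2\lambda\Big\{m(t)-\frac{w^2m''}2\Big\}.$$

Fix a smooth function $K$ that equals one on $[-2,2]$ and has support in $(-3,3)$. For a frequency $\omega\ge1/w$, put

$$F_s(y)=K(y/w)\{m(y-s)-m(y)\}e^{\mathrm i\omega(y-s)},\qquad H(s,y)=\frac{6w}{(1-\lambda)\nu}F_s''(y).$$

For $|s|\le w$ and $|y|\le3w$, the expression in braces is affine in $y$, with size at most $C|s|$ and slope at most $C|s|/w$. Hence $|H|\le C_2|s|\omega^2w$ for a constant $C_2\ge1$. Given an amplitude $\gamma\in(0,1/2]$, set

$$\delta=\frac{\gamma}{C_2L\omega^2w},\qquad s=\delta\,[a^{\mathrm T}x]_L . \tag{A.5}$$

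Then $|s|\le w$ and $|H|\le\gamma$.

Independently of $x$, an observation is *outer* with probability $\lambda$ and *inner* otherwise. We define laws $P_\theta^0$ and $P_\theta^1$ as follows.

- For an outer observation, under both laws, draw $t\sim\mathcal N(u,w^2)$ and put $B=|G(t)|+3w$. Let $y$ be $G(t)+B/\tau$ or $G(t)-B/(1-\tau)$ with equal probabilities.
- For an inner observation, $y$ is uniform on $[-3w,3w]$ under $P_\theta^0$. Under $P^1_\theta$, its density on that interval is

$$\frac1{6w}\big[1+\mathrm{Re}\{H(s,y)e^{-\mathrm i\omega u}\}\big]. \tag{A.6}$$

This is a density because $|H|\le1/2$ and $\int F_s''=0$. Let $\mathbb M_0$ and $\mathbb M_1$ be the two laws of the sample after averaging over $\theta$.

**Lemma 5:** (a) Up to total variation distance $o(1)$, the laws $\mathbb M_0$ and $\mathbb M_1$ arise from priors on $\mathcal P_p$ under which $a^{\mathrm T}\beta^*$ equals $0$ and $\delta$, respectively.

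(b) Let $\mathcal O$ consist of all inner and outer labels, the outer observations, and their latent variables $t$. The pair $(\theta,\mathcal O)$ has the same law in both models. Given $\mathcal O$, the vector $\theta$ has a law $\mathcal N(\mu,V)$, and $V\succeq h^2I/(2D)$ with probability $1-o(1)$.

*Proof of Lemma 5:* Let $|v|\le3w$. The two values of an outer response lie on opposite sides of $v$, so its score $\psi(y-v)$ has mean $\{G(t)-v\}/2$ given $t$. For a uniform inner response, the mean score is $-v/2+\nu(9w^2+v^2)/(12w)$. Since $\lambda\,\mathrm E[G(t)\mid x]/2=-m(u)$,

$$\mathrm E_\theta^0[\psi(y-v)\mid x]=m(v)-m(u).$$

Two integrations by parts give $\int\psi(y-v)F_s''(y)\,dy=\nu F_s(v)$. Therefore

$$\mathrm E_\theta^1[\psi(y-v)\mid x]=m(v)-m(u)+\mathrm{Re}\{F_s(v)e^{-\mathrm i\omega u}\}.$$

If $|u|\le w$, the first expression vanishes at $v=u$ and the second at $v=u+s$. In that case, under both laws, $\mathrm E[y^2\mid x]\le Cw^2+C\lambda(w/\lambda)^2\le C$.

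Take $\beta^*=(0,0,\theta^{\mathrm T})^{\mathrm T}$ in the first model, and add $\delta a$ to it in the second. We have verified (C1) for all $x$ with $|u|\le w$ and $|a^{\mathrm T}x|\le L$. For the remaining $x$, redefine $y=x^{\mathrm T}\beta^*$. This changes each sample law by at most $\mathrm P(\|\theta\|>2h)+4Ne^{-L^2/8}=o(1)$, which proves (a).

For (b), the outer observations are generated identically in both models, and depend on $\theta$ only through a Gaussian linear model for the variables $t$. If $Z$ is the matrix of outer vectors $\widetilde z$, then

$$V^{-1}=DI/h^2+Z^{\mathrm T}Z/w^2.$$

With probability $1-o(1)$, the matrix $Z$ has at most $2p$ rows and $\|Z\|^2\le Cp$. As $w=Lh$ and $L\to\infty$, it follows that $V^{-1}\preceq2DI/h^2$. $\blacksquare$

*Proof of Theorem 1:* Condition on $\mathcal D_0$ in the event of Lemma 3. Define $A_U$ using the vector $x^*$ of that lemma and $\overline\epsilon=y-x^{\mathrm T}\overline\beta$.

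Replacing $x^*$ by $x=Tx^*$ in the definition of $A_U(b)$ changes it by at most $C\|T-I\|\|b\|$. This follows from the Cauchy–Schwarz inequality and the Lipschitz property of $\psi$. Since $\overline\epsilon-x^{\mathrm T}b^*=\epsilon$ and $\mathrm E[x\psi(\epsilon)]=0$, we obtain

$$\|A(b^*)-g\|\le CR\sqrt{p/n}. \tag{A.7}$$

Next, $v^{\mathrm T}x_{i,U}$ is the inner product of $W_i=(x_i,\zeta_i)$ with $(P_Uv,P_U^\perp v)$, a vector of norm $\|v\|$. Lemma 2 therefore covers all subspaces at once. Together with the preceding replacement bound, it shows that

$$\Xi=\sup_{U\ni e_0}\ \sup_{\|b\|\le R}\|\widehat A_U(b)-A_U(b)\|\quad\text{satisfies}\quad\mathrm E\,\Xi\le CR\sqrt{p/n}.$$

Lemma 1 holds for every admissible sequence, and so applies to the one produced by Algorithm 1. It gives $\sum_j\Delta_j\le CR\sqrt J+2J\Xi$. Thus $\Delta_{j^*}\le CR/\sqrt J+2\Xi$, and the selected subspace satisfies

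$$\sup_{\|b\|\le R}\big\{\|\widehat A(b)-A_U(b)\|+\|A(b)-A_U(b)\|\big\}\le CR/\sqrt J+7\Xi. \tag{A.8}$$

This subspace has dimension at most $2J+2$ and is independent of $\mathcal D_1$ and $\mathcal D_2$. Lemma 3(c) supplies a matrix $O$ with $\mathrm E\|\widehat g-Og\|\le Cp^{1/4}/\sqrt N$.

Put $\widehat b=\widehat\beta-\overline\beta$. Since $\|Ob^*\|\le R$, optimality in (2.3) gives $\langle\widehat A(\widehat b)-\widehat g,\widehat b-Ob^*\rangle\le0$. By (A.2),

$$A_U(\widehat b)-A_U(Ob^*)=\{A_U(\widehat b)-\widehat A(\widehat b)\}+\{\widehat A(\widehat b)-\widehat g\}+\{\widehat g-Og\}+O\{g-A_U(b^*)\}.$$

Take the inner product with $\widehat b-Ob^*$, and use (A.1), (A.7) and (A.8). The result is

$$\kappa\|\widehat b-Ob^*\|\le C\big(R/\sqrt J+\Xi+R\sqrt{p/n}\big)+\|\widehat g-Og\|.$$

The right side has expectation at most $C(p^{1/4}/\sqrt N+p/\sqrt{nN})$.

Because $a\in U$, we have $a^{\mathrm T}Ob^*=a^{\mathrm T}b^*$. Hence $|a^{\mathrm T}(\widehat\beta-\beta^*)|\le\|a\|\|\widehat b-Ob^*\|$, and $\|a\|\le2\|a\|_{\Sigma^{-1}}$ by Lemma 3(a). Markov's inequality at level $\alpha/2$ gives the theorem. $\blacksquare$

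*Proof of Theorem 2:* The upper bound is Theorem 1 with $n=\lfloor N/4\rfloor$ and $\alpha=1/4$.

For the first term of the lower bound, apply Lemma 4 with $k=\lfloor\sqrt D\rfloor$. The target values differ by $\delta(a_0+a_1/L)$, where $\delta\asymp p^{1/4}/\sqrt N$. Since $a_0+a_1\ge1$, this gives the stated term.

The first term dominates the second when $p\le N^{2/3}$. Assume therefore that $p>N^{2/3}$, and use the second family with

$$\omega=L/h=L^2/w,\qquad\gamma^2=D/(8N).$$

By (A.5), $\delta\asymp p/(NL^5)$. By Lemma 5(a), it remains to show that the distance between $\mathbb M_0$ and $\mathbb M_1$ tends to zero.

Reveal $\mathcal O$, and condition on a value with $V\succeq h^2I/(2D)$. In the null model, the inner observations do not depend on $\theta$, and $(s,y)$ is independent of $\widetilde z$. Let $\phi_\theta=\mathrm{Re}\{H(s,y)e^{-\mathrm i\omega\widetilde z^{\mathrm T}\theta}\}$. The Gaussian characteristic function gives

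$$|\mathrm E_0\phi_\theta\phi_{\theta'}|\le\gamma^2\max_\pm\exp(-\omega^2\|\theta\pm\theta'\|^2/2).$$

For independent posterior draws, each of $\theta\pm\theta'$ is Gaussian with covariance $2V\succeq h^2I/D$. It is thus the sum of a $\mathcal N(0,h^2I/D)$ vector and an independent vector. Among balls of a given radius, the centered one has the largest mass under this spherical law. Consequently,

$$\mathrm P(\|\theta\pm\theta'\|\le h/2)\le\mathrm P(\chi^2_D\le D/4)\le e^{-D/4}.$$

There are at most $N$ inner observations, so their conditional chi-squared divergence satisfies

$$1+\chi^2\le\exp\big(N\gamma^2e^{-L^2/8}\big)+2e^{-D/4}e^{N\gamma^2}=1+o(1).$$

Averaging the resulting total variation bound over $\mathcal O$, and using Lemma 5(b), finishes the argument. $\blacksquare$

*Proof of Theorem 3:* Apply Lemma 4 with $k=q-2$. Here $k\ge q/3$ and $D/k^2\ge p/q^2$, which gives the lower bound.

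For the upper bound, let $\widetilde\beta$ minimize the full-sample loss over vectors with at most $q$ nonzero entries, and put $b=\widetilde\beta-\beta^*$. Strong convexity of $\rho_\tau$ gives

$$\frac\kappa N\sum_i(x_i^{\mathrm T}b)^2\le2\sqrt{2q}\,\|b\|\,\Big\|\frac1N\sum_ix_i\psi(\epsilon_i)\Big\|_\infty .$$

The coordinates of $x_i\psi(\epsilon_i)$ are centered and sub-Gaussian, so the last norm is at most $C\sqrt{\log p/N}$ with probability at least $7/8$. Gaussian covariance concentration [22], with a union bound over supports of size $2q$, shows that the left side is at least $\kappa\|b\|^2/2$ with probability at least $7/8$. On both events, $\|b\|\le C\sqrt{q\log p/N}$. $\blacksquare$

*Proof of Theorem 4:* Suppose that such an estimator exists. We may decrease $\eta$ so that $\eta<\varsigma$, and take $a=e_0$ or $a=e_1$. Given a CLWE instance of dimension $d$, set $N=\lceil d^{2/\eta}\rceil$, so that $d\le D$ for large $d$.

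Append $D-d$ independent standard normal coordinates to each $Z_i$, and apply one uniformly random orthogonal matrix to all these vectors. This gives pairs $(\widetilde z_i,\vartheta_i)$ with $\widetilde z_i\sim\mathcal N(0,I_D)$. Either $\vartheta_i$ is independent and uniform, or

$$\vartheta_i=\sqrt{8\pi d}\,\widetilde z_i^{\mathrm T}\xi+E_i\pmod{2\pi},$$

where $\xi$ is now uniform on the unit sphere of $\mathbb R^D$.

Use the second family with $\gamma=1/2$ and $\omega=\sqrt{8\pi d}\,L/h$. By (A.5),

$$\delta\asymp\frac{\sqrt{p/N}}{dL^5}\gg N^{-\eta}\sqrt{p/N}. \tag{A.9}$$

Construct a regression sample in polynomial time as follows.

1. Draw an auxiliary parameter from the prior of $\theta$, and generate $\mathcal O$ from it. Compute $\mu$ and $V$. Stop if the bound of Lemma 5(b) fails, which has probability $o(1)$.
2. Draw $\mu'\sim\mathcal N\big(\mu,\,V-h^2I/(L^2D)\big)$.
3. For each inner index, take a new pair $(\widetilde z_i,\vartheta_i)$ and an independent standard normal $z_{i1}$. Compute $s_i$ from (A.5), and draw $y_i$ on $[-3w,3w]$ from the density

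$$\frac1{6w}\Big[1+e^{1/2}\,\mathrm{Re}\big\{H(s_i,y)e^{-\mathrm i(\omega\widetilde z_i^{\mathrm T}\mu'+\vartheta_i)}\big\}\Big].$$

The bracket lies in $(0,2)$ because $e^{1/2}\gamma<1$, so rejection sampling is efficient.

If the phases are uniform, averaging over them makes each inner response uniform and independent of everything else in the sample. The sample law is then within $o(1)$ of $\mathbb M_0$.

Otherwise, put $\theta=\mu'+(h/L)\xi$. The phase in step 3 equals $\omega\widetilde z_i^{\mathrm T}\theta+E_i$ modulo $2\pi$. Since $\mathrm Ee^{-\mathrm iE_i}=e^{-1/2}$, averaging over $E_i$ gives exactly (A.6).

It remains to compare the law of this $\theta$, given $\mathcal O$, with $\mathcal N(\mu,V)$. The two would agree if $\xi$ were multiplied by an independent variable $\chi_D/\sqrt D$. This changes $\theta$ by a vector of expected length at most $(h/L)\sqrt{2/D}$. The covariance of $\mu'$ is at least $h^2I/(4D)$, so a translation of length $t$ changes its law by at most $t\sqrt D/h$ in total variation. The two conditional laws are therefore within $\sqrt2/L=o(1)$, and the sample law is within $o(1)$ of $\mathbb M_1$.

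By Lemma 5(a) and (A.9), the test $\widehat t>\delta/2$ distinguishes the two cases with advantage at least $1/2-o(1)$. This contradicts (C3). $\blacksquare$

*Proof of Proposition 1:* Let $\widetilde\beta$ be the full-sample estimator and $\widetilde g=N^{-1}\sum_ix_i\psi(y_i)$. Given the responses, the last $p$ coordinates of $\widetilde g$ are independent centered Gaussians. Hence $N\|\widetilde g\|^2/p\to\mathrm E\psi(y)^2>0$ in probability, while $\widetilde g_0=O_{\mathrm P}(N^{-1/2})$. As in Lemma 3(b), $\|\widetilde\beta\|\le C\sqrt{p/N}$ with probability tending to one.

Define $A$ with $\overline\epsilon=y$. The first-order condition and Lemma 2 give $\|A(\widetilde\beta)-\widetilde g\|=O_{\mathrm P}(p/N)$. Since $\|A(b)\|\le\|b\|$, it follows that $\|\widetilde\beta\|\ge c\sqrt{p/N}$ with probability tending to one.

Averaging over the three values of $y$ shows that

$$e_0^{\mathrm T}A(b)=\{\tau(1-\tau)+\tfrac14\}\,b_0-\tfrac\nu4\,\mathrm E|x^{\mathrm T}b|+O(\|b\|^2).$$

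As $\mathrm E|x^{\mathrm T}b|\ge c\|b\|$, we conclude that $\widetilde\beta_0\ge c\|\widetilde\beta\|-O_{\mathrm P}(N^{-1/2}+p/N)$. The remainder is $o_{\mathrm P}(\sqrt{p/N})$. $\blacksquare$
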